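\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathcal R}
\newcommand{\Cav}{\mathcal C_{\mathrm{av}}}
\newcommand{\Cmax}{\mathcal C_{\max}}
\newcommand{\Clist}{\mathcal C_{\mathrm{list}}}
\newcommand{\E}{\mathbb E}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A Single-Letter Maximal-Error Capacity Region\\ for an Open Set of Multiple-Access Channels}
\author{Claude}
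\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-user discrete memoryless multiple-access channels with deterministic encoders under the maximal error criterion. We introduce a single-letter region in which each rate constraint is minimized over all couplings of the two inputs. If the rows of the channel matrix are linearly independent, the capacity region is the multi-letter limit of this region. If, in addition, the matrix is positive and satisfies a single-letter condition of weak interaction between the users, the capacity region is the single-letter region itself. These conditions hold on a nonempty open set of channels, close to pairs of parallel channels, on which the region is strictly smaller than the Ahlswede--Liao region. We also show that, for almost every channel with at least as many outputs as input pairs, the maximal-error and average-error regions coincide if and only if time division is optimal for average error.
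\end{abstract}

\section{Introduction}

How fast can two separate senders communicate with one receiver if \emph{every} pair of messages must be decoded reliably? A two-user discrete memoryless multiple-access channel (MAC) is a stochastic matrix\footnote{All alphabets are finite and $|\X|,|\Y|\ge2$. Boldface letters denote sequences, and $x^t=(x_1,\dots,x_t)$. Logarithms are natural unless bits are mentioned.} $W:\X\times\Y\to\Z$ with rows $W_{xy}=W(\cdot|x,y)$. It acts on sequences by
\[
W^n(\bz|\bx,\by)=\prod_{t=1}^nW(z_t|x_t,y_t).
\]
When the error probability is averaged over the messages, the capacity region $\Cav$ was found by Ahlswede~\cite{Ahl} and Liao~\cite{Liao}. It consists of the nonnegative pairs with
\[
R_X\le I(X\wedge Z|YU),\quad R_Y\le I(Y\wedge Z|XU),\quad R_X+R_Y\le I(XY\wedge Z|U)
\]
for some Markov chain $X-U-Y$. With one sender, discarding the worst codewords turns a small average error into a small maximal error. With two senders the bad objects are pairs of codewords, and a pair cannot be discarded on its own. Dueck~\cite{Dueck} showed by an example that the maximal-error region $\Cmax$ can be strictly smaller than $\Cav$.

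The determination of $\Cmax$ has remained open; see the discussions in~\cite{AC,Kosut}. Ahlswede and Cai~\cite{AC} characterized the maximal-error region for list codes over deterministic channels whose output determines one input. The gap between the two criteria disappears if an encoder may randomize~\cite{Cai}, or if a node that knows both messages sends the encoders a negligible amount of information~\cite{NEL}. We know of no earlier exact determination of $\Cmax$ for a channel on which it differs from $\Cav$.

Our starting point is the work of Nazari, Anastasopoulos and Pradhan~\cite{NAP,NAPlong}. To improve the random coding exponent of Liu and Hughes~\cite{LH}, they expurgated one of the two codebooks and obtained packing inequalities valid for each individual pair of codewords. In particular, every pair in their code has empirical mutual information at most about $\min\{R_X,R_Y\}$, given the time-sharing sequence. They later used this device to show that the maximal error exponent is within $\min\{R_X,R_Y\}$ of the average one~\cite{NPA}. Weakly dependent pairs survive their expurgation. We ask whether any code can avoid the damage done by such pairs, and what that damage is.

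The answer is expressed by a single-letter region $\R(W)$, given in Definition~\ref{def:R}. We prove the following.
\begin{itemize}
\item The multi-letter limit of $\R(W)$ is the maximal-error region of every MAC under decoding with bounded lists. It equals $\Cmax$ under a separation condition, which holds whenever the rows of $W$ are linearly independent (Theorem~\ref{thm:limit}).
\item If $W$ is positive, has linearly independent rows and satisfies a single-letter weak interaction inequality, then $\Cmax=\R(W)$ (Theorem~\ref{thm:single}). This covers an open set of channels, which contains the small perturbations, in almost every direction, of any pair of positive parallel channels with independent rows. Almost every channel in this set has $\Cmax\ne\Cav$ (Theorem~\ref{thm:open}).
\item Dueck's phenomenon is typical. For almost every MAC with $|\Z|\ge|\X||\Y|$, we have $\Cmax=\Cav$ only if $\Cav$ is the time-division triangle (Theorem~\ref{thm:gap}).
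\item A sufficient condition with explicit constants gives the maximal-error sum capacity (Theorem~\ref{thm:sum}). For a binary collision channel with erasure probabilities $e\le3/8$ and $e/2$, it is $2-e\log_2(1+\sqrt3)$ bits.
\end{itemize}
Some restriction is needed for a single-letter answer of this form: Example~\ref{ex:switch} gives positive channels with independent rows for which $\Cmax$ is larger than $\R(W)$.

The single-letter converse has three steps. First, a code with small maximal error stays reliable under every joint distribution of the messages, so Fano's inequality applies to every coupling of the codebooks. Second, we construct a coupling of two arbitrary codebooks that imitates the worst single-letter coupling. Its imperfection is controlled by the memory that remains in the codewords \emph{after noise has been added to them}. Third, the same memory is visible at the channel output, where it costs more rate than it can save. Rank conditions have recently been used by Yavas and Tan~\cite{YT} to pass from output correlations to input correlations, in a second-order converse for the average error.

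Section~2 contains definitions and standard facts. Section~3 contains the results and their proofs.

\section{Preliminaries}

We write $\|\cdot\|$ for the $\ell_1$ norm, $|a|^+=\max\{a,0\}$, and $pq$ for the product of distributions $p$ and $q$. The set of couplings of $p$ and $q$ is $\Pi(p,q)$. The divergence $D(V\|m)=\sum V\log(V/m)$ is also used when the measure $m$ is not normalized. The log-sum inequality applies in that case too. The index $\beta$ ranges over $X,Y,XY$, and $R_{XY}=R_X+R_Y$.

Information quantities of sequences, such as $I(\bx\wedge\by|\bu)$, are those of their joint type. They take polynomially many values. If $\bx$ is uniform on a conditional type class given $\bu$, then~\cite{CK}, uniformly in the fixed sequence $\mathbf s$ and in $a$,
\begin{equation}\label{types}
\Pr\{I(\bx\wedge\mathbf s|\bu)\ge a\}\le e^{-na+o(n)}.
\end{equation}
A random variable $\xi\in[0,b]$ satisfies $\E e^{\xi/b}\le e^{2\E\xi/b}$. Hence a sum $S$ of independent such variables satisfies
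\begin{equation}\label{chernoff}
\Pr\{S\ge2\E S+n^2b\}\le e^{-n^2}.
\end{equation}

\begin{definition}
A code with list size $L$ consists of words $\bx_1,\dots,\bx_{M_X}\in\X^n$ and $\by_1,\dots,\by_{M_Y}\in\Y^n$, and sets $D_{ij}\subset\Z^n$ such that no $\bz$ belongs to more than $L$ of them. Its maximal error is $\max_{i,j}W^n(D_{ij}^c|\bx_i,\by_j)$. A rate pair is achievable with list size $L$ if there are such codes with $\frac1n\log M_X\to R_X$, $\frac1n\log M_Y\to R_Y$ and maximal error tending to zero. The region $\Cmax$ is the closure of the set of pairs achievable with $L=1$. The region $\Clist$ is the closure of the set of pairs achievable with some finite $L$.
\end{definition}

Let $C_X(y)$ be the capacity of the channel $x\mapsto W_{xy}$, and let $C_X=\max_yC_X(y)$. Define $C_Y(x)$ and $C_Y$ symmetrically. The \emph{time-division triangle} has vertices $(0,0)$, $(C_X,0)$ and $(0,C_Y)$. It is always contained in $\Cmax$.

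\begin{definition}\label{def:R}
For a distribution $V$ on $\X\times\Y$, with $Z$ the output of $W$, let
\begin{gather*}
G_X(V)=I_V(X\wedge YZ),\qquad G_Y(V)=I_V(Y\wedge XZ),\\
G_{XY}(V)=I_V(X\wedge Y)+I_V(XY\wedge Z),\qquad J_\beta(p,q)=\min_{V\in\Pi(p,q)}G_\beta(V).
\end{gather*}
The region $\R(W)$ consists of the nonnegative pairs such that
\[
R_\beta\le\sum_uP_U(u)J_\beta(p_u,q_u),\qquad\beta=X,Y,XY,
\]
for some finitely supported $P_U$ and distributions $p_u$ on $\X$ and $q_u$ on $\Y$. The region $\R^\infty(W)$ is the closure of $\bigcup_n\frac1n\R(W^n)$.
\end{definition}

The $G_\beta$ are the information terms of the Liu--Hughes exponent. The set $\Pi(p,q)$ varies continuously with $(p,q)$, so $J_\beta$ is continuous in $(p,q,W)$. By Carath\'eodory's theorem four values of $u$ suffice, and $\R(W)$ is compact and convex. Taking $V=pq$ shows that $\R(W)\subset\Cav$. Taking $p$ or $q$ to be a point mass shows that $\R(W)$ contains the time-division triangle. We use the same symbols $G_\beta$ and $J_\beta$ for $W^n$.

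\begin{definition}
A MAC is \emph{positive} if all its entries are positive, and has \emph{full rank} if its $|\X||\Y|$ rows are linearly independent. It is \emph{separated} if the convex hulls of the sets $\{W_{xy}:y\in\Y\}$, $x\in\X$, are pairwise disjoint, and the same holds with the users exchanged.
\end{definition}

A full-rank MAC is separated. If $W$ is separated, then so is $W^n$, as one sees from the marginal at a coordinate where two words differ.

Finally, we recall matrix scaling. A \emph{kernel} for $(p,q)$ is a positive function $k$ on $\X\times\Y$ with $\sum_xp(x)k(x,y)=1$ for all $y$ and $\sum_yq(y)k(x,y)=1$ for all $x$. For a real function $d$ on $\supp p\times\supp q$, put
\begin{gather*}
\Theta(p,q;d)=\min_{\pi\in\Pi(p,q)}\bigl[I_\pi(X\wedge Y)+\E_\pi d\bigr],\\
\osc d=\max_{x,x',y,y'}|d(x,y)+d(x',y')-d(x,y')-d(x',y)|.
\end{gather*}
By Sinkhorn's theorem~\cite{Sink}, there are $f$ and $g$ such that $k(x,y)=e^{f(x)+g(y)-d(x,y)}$ satisfies $pqk\in\Pi(p,q)$. We set $k=1$ outside $\supp p\times\supp q$ and call $k$ the \emph{kernel of $d$}. For every $\pi\in\Pi(p,q)$,
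\[
I_\pi(X\wedge Y)+\E_\pi d=D(\pi\|pqk)+\E_pf+\E_qg.
\]
Thus $\Theta=\E_pf+\E_qg$, and $pqk$ is the unique minimizer. Averaging $k(x,y)k(x',y')\le e^{\osc d}k(x,y')k(x',y)$, and the corresponding lower bound, over $(x',y')\sim pq$ gives
\begin{equation}\label{kosc}
|\log k|\le\osc d.
\end{equation}

\section{Main results}

We begin with a packing lemma that controls the error of each pair of codewords, and deduce the multi-letter formula. We then prove three lemmas on couplings, which lead to the single-letter converse. The last part of the section compares $\Cmax$ with $\Cav$ and gives examples.

The first lemma combines the partial expurgation of~\cite{NAP} with double-exponential concentration and pairwise comparison of candidates. The last two tools are familiar from the work of Csisz\'ar and K\"orner on arbitrarily varying channels~\cite{CKavc}.

\begin{lemma}\label{lem:pack}
Fix $P_U$, $(p_u,q_u)$ and $R_X,R_Y>0$. Suppose that $\sum_uP_U(u)G_\beta(V_u)>R_\beta$ for all $\beta$ and all families $V_u\in\Pi(p_u,q_u)$ with
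\begin{equation}\label{minR}
\sum_uP_U(u)I_{V_u}(X\wedge Y)\le\min\{R_X,R_Y\}.
\end{equation}
Then $(R_X,R_Y)$ is achievable with a finite list size. If $W$ is separated, it is achievable with list size one.
\end{lemma}

\begin{proof}
Assume $R_Y\le R_X$. Choose $\bu$ and conditional types that converge to the given distributions. Draw $M_X=\lceil e^{nR_X}\rceil$ words $\bx_i$ and $M_Y=\lceil e^{nR_Y}\rceil$ words $\by_j$ independently and uniformly from the conditional type classes. For $\gamma>0$, call $(\bx,\by,\bz)$ \emph{admissible} if
\begin{gather*}
I(\bx\wedge\by\bz|\bu)\ge R_X+3\gamma,\qquad I(\by\wedge\bx\bz|\bu)\ge R_Y+3\gamma,\\
I(\bx\wedge\by\bz|\bu)+I(\by\wedge\bz|\bu)\ge R_X+R_Y+3\gamma.
\end{gather*}
The left side of the last inequality equals $I(\bx\wedge\by|\bu)+I(\bx\by\wedge\bz|\bu)$, so the definition is symmetric in the users.

By compactness, we can fix $\gamma$ so that the following holds for large $n$. If $\bx,\by$ lie in the two type classes, $I(\bx\wedge\by|\bu)\le R_Y+\gamma$, and the joint type of $(\bu,\bx,\by,\bz)$ is within $\gamma$ of the type of $(\bu,\bx,\by)$ followed by $W$, then the triple is admissible. When such a pair is sent, it therefore forms an admissible triple with the output, except with a uniformly exponentially small probability.

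\emph{Expurgation.} Delete every $\bx_i$ for which $I(\bx_i\wedge\by_j|\bu)>R_Y+\gamma$ for some $j$. By~\eqref{types}, the expected fraction deleted tends to zero. The hypothesis with $V_u=p_uq_u$ gives $R_X<H(X|U)$ and $R_Y<H(Y|U)$. So for a small fixed $\delta>0$, a vanishing expected fraction of each codebook has another word of that codebook within Hamming distance $\delta n$. Delete these words too.

\emph{Candidates.} For fixed $\bz$, consider
\[
S(\bz)=\sum_{l=1}^{M_Y}\exp\bigl(-n|R_Y-I(\by_l\wedge\bz|\bu)|^+\bigr).
\]
The terms are independent and lie in $[0,1]$, and $\E S(\bz)\le e^{o(n)}$ by~\eqref{types}. By~\eqref{chernoff}, with probability tending to one, $S(\bz)\le e^{n\gamma}$ for all $\bz$. Condition on a $Y$-codebook with this property. Call $\bx$ a \emph{candidate} for $\bz$ if $(\bx,\by_l,\bz)$ is admissible for some $l\le M_Y$, deleted or not. For a random $\bx$, every $\bz$ and large $n$, \eqref{types} gives
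\begin{equation}\label{cand}
M_X\Pr\{\bx\text{ is a candidate for }\bz\}\le M_Xe^{-n(R_X+3\gamma)+o(n)}S(\bz)\le e^{-n\gamma}.
\end{equation}
The probability that $L$ or more of the $\bx_i$ are candidates for $\bz$ is at most $e^{-n\gamma L}$. If $\gamma L>\log|\Z|$, then with probability tending to one this happens for no $\bz$. The same holds for the other user. The decoder that lists all admissible surviving pairs has list size at most $L^2$, which proves the first assertion.

\emph{Unique decoding.} Let $W$ be separated. Separating hyperplanes give $\theta>0$ and functions $h_{aa'}=-h_{a'a}:\Z\to[-1,1]$ such that $\sum_zW(z|a,y)h_{aa'}(z)\ge\theta$ for all $a\ne a'$ in $\X$ and all $y$. Say that $\bx$ \emph{beats} $\tilde\bx$ at $\bz$ if $\sum_th_{x_t\tilde x_t}(z_t)>0$. Two words cannot beat each other. If their distance is at least $\delta n$ and $(\bx,\by)$ is sent, then by Hoeffding's inequality $\bx$ fails to beat $\tilde\bx$ with probability at most $b=e^{-\theta^2\delta n/2}$, whatever $\by$ is.

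The decoder chooses the surviving candidate that beats all other surviving candidates, if there is one. Fix $(i,j)$ and condition also on $\bx_i$. For $k\ne i$, let $\xi_k=0$ if $\bx_k$ is within distance $\delta n$ of $\bx_i$. Otherwise let $\xi_k$ be the probability under $W^n(\cdot|\bx_i,\by_j)$ that $\bx_k$ is a candidate and is not beaten by $\bx_i$. The $\xi_k$ are independent and lie in $[0,b]$, and $\E\sum_k\xi_k\le e^{-n\gamma}$ by~\eqref{cand}. By~\eqref{chernoff} and a union bound, with probability tending to one,
\[
\sum_{k\ne i}\xi_k\le2e^{-n\gamma}+n^2b\qquad\text{for all }(i,j).
\]
For each surviving pair, this bounds the probability that the true triple is admissible but the first message is decoded wrongly. The second message is treated symmetrically.
\end{proof}

\begin{theorem}\label{thm:limit}
For every MAC, $\Clist=\R^\infty(W)$. If $W$ is separated, then $\Cmax=\R^\infty(W)$.
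\end{theorem}

\begin{proof}
A point of $\R(W)$ with a zero coordinate is achievable by single-user coding. Any other point satisfies the hypothesis of Lemma~\ref{lem:pack} after both rates are decreased slightly. Applying this to each $W^n$ proves the direct parts.

For the converse, take a code with list size $L$ and maximal error $\epsilon$. Let $\mu$ and $\nu$ be the distributions of the two codewords under uniform messages, and let $(\bX,\bY)\sim V$ for any $V\in\Pi(\mu,\nu)$. Given $(\bX,\bY)$, draw messages $A$ and $B$ independently and uniformly among those with codewords $\bX$ and $\bY$. Each of $A$ and $B$ is uniform. Since every message pair has error at most $\epsilon$, Fano's inequality gives
\[
H(AB|\bZ)\le\varphi:=\log(2L)+\epsilon\log(M_XM_Y).
\]
By data processing,
\begin{align*}
\log M_X&=I(A\wedge B\bZ)+H(A|B\bZ)\le G_X(V)+\varphi,\\
\log(M_XM_Y)&=I(A\wedge B\bZ)+I(B\wedge\bZ)+H(AB|\bZ)\le G_{XY}(V)+\varphi,
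\end{align*}
and likewise $\log M_Y\le G_Y(V)+\varphi$. Minimize over $V$ in each inequality separately. Since $\varphi=o(n)$ along a reliable sequence of codes, its limiting rate pair lies in $\R^\infty(W)$.
\end{proof}

\begin{remark}
Partial expurgation enters through~\eqref{minR}. We left this constraint out of Definition~\ref{def:R}. Theorem~\ref{thm:limit} shows that nothing is lost in the multi-letter limit, and Theorem~\ref{thm:single}(b) will give conditions under which nothing is lost for a single letter.
\end{remark}

We turn to single-letter converses. For a function $\psi(x,y)$ and signed measures $a,b$, write $\psi(a,y)=\sum_xa(x)\psi(x,y)$, and define $\psi(x,b)$ and $\psi(a,b)$ in the same way. Given kernels $k_1,\dots,k_n$, write $\mathbf k(\bx,\by)=\prod_tk_t(x_t,y_t)$.

The next lemma couples two arbitrary processes one letter at a time, in the manner of Marton~\cite{Marton}. Its first bound is an entropic inequality of reverse hypercontractive type; compare~\cite{MOS}. Its second bound uses a sequential version of Witsenhausen's tensorization of maximal correlation~\cite{Wits}.

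\begin{lemma}\label{lem:seq}
Let $\mu',\nu'$ be distributions on $\X^n,\Y^n$. For each $t$, let $p'_t,q'_t$ be positive distributions, and let $k'_t=1+\psi_t$ be a kernel for them with $|\psi_t|\le\delta\le1/4$. Put $a_t=\mu'(\cdot|x^{t-1})$, $b_t=\nu'(\cdot|y^{t-1})$, and
\begin{gather*}
\bar\psi_t(x,y)=\psi_t(x,y)-\psi_t(a_t,y)-\psi_t(x,b_t)+\psi_t(a_t,b_t),\\
\pi(\bx,\by)=\mu'(\bx)\nu'(\by)\prod_t\bigl(1+\bar\psi_t(x_t,y_t)\bigr),\\
\Delta=D\Bigl(\mu'\Big\|\prod_tp'_t\Bigr)+D\Bigl(\nu'\Big\|\prod_tq'_t\Bigr).
\end{gather*}
Then $\pi\in\Pi(\mu',\nu')$ and $D(\pi\|\mu'\nu'\mathbf k')\le\Delta/2$. If $p'_t,q'_t$ are the one-letter marginals of $\mu',\nu'$, then
\[
D(\pi\|\mu'\nu'\mathbf k')\le\bigl(3+\sqrt{|\X||\Y|}\bigr)\delta^2\Delta.
\]
\end{lemma}

\begin{proof}
We have $|\bar\psi_t|\le1$ and $\bar\psi_t(a_t,y)=\bar\psi_t(x,b_t)=0$. Summing out the letters from last to first shows that $\pi\in\Pi(\mu',\nu')$. It also shows that, under $\pi$,
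\begin{itemize}
\item given $(X^{t-1},Y^{t-1})$, the pair $(X_t,Y_t)$ has distribution $a_tb_t(1+\bar\psi_t)$;
\item given $(\bX,Y^{t-1})$, the letter $Y_t$ has distribution $b_t(\cdot)(1+\bar\psi_t(X_t,\cdot))$.
\end{itemize}
Pinsker's inequality and the chain rule give
\begin{equation}\label{pinsker}
\sum_t\E\bigl(\|a_t-p'_t\|^2+\|b_t-q'_t\|^2\bigr)\le2\Delta.
\end{equation}
Condition on the past and drop the index $t$. Since $\log v\le v-1$, the contribution of step $t$ to the divergence is
\[
\E_{ab}\Bigl[(1+\bar\psi)\log\frac{1+\bar\psi}{1+\psi}\Bigr]
\le\E_{ab}\Bigl[\bar\psi-\psi+\frac{(\bar\psi-\psi)^2}{1+\psi}\Bigr]
\le-\psi(a,b)+\tfrac43\E_{ab}(\bar\psi-\psi)^2.
\]
Because $\psi(p',y)=\psi(x,q')=0$,
\begin{align*}
\E_{ab}(\bar\psi-\psi)^2&=\E_b\psi(a,Y)^2+\E_a\psi(X,b)^2-\psi(a,b)^2\\
&\le\delta^2\bigl(\|a-p'\|^2+\|b-q'\|^2\bigr).
\end{align*}
Summing over $t$, we obtain
\begin{equation}\label{seqbound}
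D(\pi\|\mu'\nu'\mathbf k')\le-\sum_t\E_\pi\psi_t(a_t-p'_t,b_t-q'_t)+\tfrac83\delta^2\Delta.
\end{equation}
By~\eqref{pinsker} the sum has absolute value at most $\delta\Delta$. As $\delta+\frac83\delta^2\le\frac5{12}$, the first bound follows.

For the second bound, we claim that all real functions $f,g$ satisfy
\begin{equation}\label{maxcorr}
|\operatorname{Cov}_\pi(f(\bX),g(\bY))|\le\delta\sqrt{\operatorname{Var}f(\bX)\operatorname{Var}g(\bY)}.
\end{equation}
Let $f_t(X^t)$ and $g_t(Y^t)$ be the Doob martingale differences of $f$ under $\mu'$ and of $g$ under $\nu'$. Under $\pi$, both are martingale differences for the joint past. The covariance is therefore $\sum_t\E_\pi f_tg_t$. Given the past, $f_tg_t$ has mean
\[
\E_{a_tb_t}[f_tg_t(1+\bar\psi_t)]=\E_{a_tb_t}[f_tg_t\psi_t],
\]
which is at most $\delta\,\E_{a_t}|f_t|\,\E_{b_t}|g_t|$ in absolute value. The Cauchy--Schwarz inequality gives~\eqref{maxcorr}.

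If $p'_t,q'_t$ are the marginals, then $\E a_t=p'_t$ and $\E b_t=q'_t$. The $t$-th term of the sum in~\eqref{seqbound} is then $\sum_{x,y}\psi_t(x,y)\operatorname{Cov}_\pi(a_t(x),b_t(y))$. By~\eqref{maxcorr}, its absolute value is at most
\[
\tfrac12\delta^2\sqrt{|\X||\Y|}\;\E\bigl(\|a_t-p'_t\|^2+\|b_t-q'_t\|^2\bigr).
\]
Now use~\eqref{pinsker}.
\end{proof}

For the codebooks themselves, $\Delta$ is in general of order $n$, even for a very good code. We therefore apply the lemma to noisy versions of them. For $0<\eta<1$, let $N$ be the channel, on $\X$ or on $\Y$, that keeps its input with probability $\eta$ and otherwise replaces it by a uniform letter. Let $\hat N$ produce two conditionally independent outputs of $N$. Call $\eta$ a \emph{readout level} of $W$ if there are channels $\Phi:\Z\to\X^2$ and $\Psi:\Z\to\Y^2$ with
\begin{equation}\label{readout}
W_{xy}\Phi=\hat N(\cdot|x),\qquad W_{xy}\Psi=\hat N(\cdot|y)\qquad\text{for all }x,y.
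\end{equation}
Every full-rank $W$ has a readout level. Indeed, with the right inverse $B=W^{\mathsf T}(WW^{\mathsf T})^{-1}$, take
\[
\Phi(\hat x|z)=|\X|^{-2}+\sum_{x,y}B(z;x,y)\bigl(\hat N(\hat x|x)-|\X|^{-2}\bigr).
\]
Its rows sum to one, and it is nonnegative for small $\eta$. The channel $\Psi$ is defined in the same way. Since $B$ is continuous in $W$, one $\eta$ serves for all channels near $W$. From now on, $K$ denotes a constant that depends only on $|\X|$, $|\Y|$ and $\eta$, and may change from line to line.

Let $\bX\sim\mu$ and $\bY\sim\nu$ have one-letter marginals $p_t$ and $q_t$. Let $\hat\bX$ and $\hat\bY$ be obtained by applying $\hat N$ to each letter, with noise independent of everything else. We measure the memory of the inputs by
\[
\tau_X=\sum_tH(\hat X_t)-H(\hat\bX),\qquad\tau_Y=\sum_tH(\hat Y_t)-H(\hat\bY),\qquad\tau=\tau_X+\tau_Y.
\]
Write $\hat p_t$ for the distribution of $\hat X_t$, and $\hat a_t$ for its conditional distribution given $\hat X^{t-1}$. Then
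\begin{equation}\label{hatpinsker}
\tau_X=\sum_t\E D(\hat a_t\|\hat p_t)\ge\tfrac12\sum_t\E\|\hat a_t-\hat p_t\|^2.
\end{equation}

\begin{lemma}\label{lem:noisy}
Let $k_t$ be kernels for $(p_t,q_t)$ with $|k_t-1|\le\delta\le\eta^2/16$. There is $V\in\Pi(\mu,\nu)$ such that
\begin{equation}\label{cost}
D(V\|\mu\nu\mathbf k)\le K\delta^2\tau
\end{equation}
and, when $(\bX,\bY)\sim V$,
\begin{equation}\label{predict}
\sum_t\E\bigl\|P_{Y_t|\hat X^{t-1}}-q_t\bigr\|^2\le K\tau.
\end{equation}
\end{lemma}

\begin{proof}
As an operator on functions, $N$ is invertible, and its inverse has norm at most $2/\eta$ for the supremum norm. Put $k'_t=(N^{-1}\otimes N^{-1})k_t$, so that
\begin{equation}\label{deconv}
k_t(x,y)=\sum_{x',y'}N(x'|x)N(y'|y)k'_t(x',y').
\end{equation}
Then $|k'_t-1|\le4\delta/\eta^2\le1/4$. Averaging~\eqref{deconv} in one variable and inverting $N$ in the other shows that $k'_t$ is a kernel for $p'_t=p_tN$ and $q'_t=q_tN$.

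Apply Lemma~\ref{lem:seq} to $\mu'=\mu N^n$ and $\nu'=\nu N^n$. Here $\Delta\le\tau$ by data processing. Define a distribution of $(\bX,\bX',\bY',\bY)$ by
\[
\tilde V(\bx,\bx',\by',\by)=\mu(\bx)N^n(\bx'|\bx)\,\nu(\by)N^n(\by'|\by)\,\frac{\pi(\bx',\by')}{\mu'(\bx')\nu'(\by')},
\]
and let $V$ be its $(\bX,\bY)$-marginal. Under $\tilde V$, the sequence $\bX'$ is the output of $N^n$ with input $\bX\sim\mu$, and similarly for $\bY'$. Moreover, $\hat\bX-\bX-\bX'-\bY'-\bY$ is a Markov chain.

Replace the fraction in $\tilde V$ by $\mathbf k'(\bx',\by')$. By~\eqref{deconv}, the resulting measure has $(\bX,\bY)$-marginal $\mu\nu\mathbf k$. The divergence of $\tilde V$ from this measure is $D(\pi\|\mu'\nu'\mathbf k')$. The log-sum inequality and Lemma~\ref{lem:seq} give~\eqref{cost}.

To prove~\eqref{predict}, put $r_t=P_{Y_t|\bY'}-P_{Y_t|Y'_t}$. Let $\bY''$ be a second output of $N^n$ with input $\bY$. Then $P_{Y''_t|\bY'}-P_{Y''_t|Y'_t}=\eta r_t$, and Pinsker's inequality gives
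\begin{align}
\frac{\eta^2}2\sum_t\E\|r_t\|^2&\le\sum_t\bigl[H(Y''_t|Y'_t)-H(Y''_t|\bY')\bigr]\nonumber\\
&\le\sum_tH(Y''_t|Y'_t)-H(\bY''|\bY')\le\tau_Y.\label{rbound}
\end{align}
The last step holds because $(\bY',\bY'')$ is distributed as $\hat\bY$, and $H(\bY')\le\sum_tH(Y'_t)$.

By the Markov chain, $P_{Y_t|\hat X^{t-1}}=\E[P_{Y_t|Y'_t}+r_t\mid\hat X^{t-1}]$. The channel $P_{Y_t|Y'_t}$ maps $q'_t$ to $q_t$. Hence
\begin{equation}\label{step1}
\|P_{Y_t|\hat X^{t-1}}-q_t\|\le\|P_{Y'_t|\hat X^{t-1}}-q'_t\|+\E\bigl[\|r_t\|\bigm|\hat X^{t-1}\bigr].
\end{equation}
Given $(\hat\bX,\bX',Y'^{\,t-1})$, the letter $Y'_t$ has distribution $b_t(\cdot)(1+\bar\psi_t(X'_t,\cdot))$, in the notation of Lemma~\ref{lem:seq}. Its distance from $q'_t(\cdot)k'_t(X'_t,\cdot)$ is at most
\[
\max|\bar\psi_t-\psi_t|+\tfrac54\|b_t-q'_t\|\le s_t:=2\bigl(\|a_t-p'_t\|+\|b_t-q'_t\|\bigr).
\]
The channel $x'\mapsto q'_t(\cdot)k'_t(x',\cdot)$ maps $p'_t$ to $q'_t$. Also, $P_{X'_t|\hat X^{t-1}}$ and $p'_t$ are the first marginals of $\hat a_t$ and $\hat p_t$. Therefore
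\begin{equation}\label{step2}
\|P_{Y'_t|\hat X^{t-1}}-q'_t\|\le\|\hat a_t-\hat p_t\|+\E[s_t\mid\hat X^{t-1}].
\end{equation}
Combine~\eqref{step1} and~\eqref{step2}, square, and sum over $t$. Jensen's inequality together with~\eqref{pinsker}, \eqref{hatpinsker} and~\eqref{rbound} gives~\eqref{predict}.
\end{proof}

We now bring in the channel. Let $W$ be positive. For $V\in\Pi(p,q)$, define on $\supp p\times\supp q$
\begin{gather*}
d^V_X(x,y)=D(W_{xy}\|V_{Z|Y=y}),\qquad d^V_Y(x,y)=D(W_{xy}\|V_{Z|X=x}),\\
d^V_{XY}(x,y)=D(W_{xy}\|V_Z).
\end{gather*}
For any $V\in\Pi(\mu,\nu)$ and any $V_t\in\Pi(p_t,q_t)$, changing the reference output distribution gives the identity
\begin{equation}\label{decomp}
G_\beta(V)=I_V(\bX\wedge\bY)+\E_V\sum_td^{V_t}_\beta(X_t,Y_t)-\Gamma_\beta.
\end{equation}
Here
\[
\Gamma_{XY}=D\Bigl(V_{\bZ}\Big\|\prod_t(V_t)_Z\Bigr),\qquad
\Gamma_X=D\Bigl(V_{\bZ|\bY}\Big\|\prod_t(V_t)_{Z|Y}\Bigm|\nu\Bigr),
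\]
and $\Gamma_Y$ is defined symmetrically. If $\eta$ is a readout level, then applying $\Phi$ or $\Psi$ to every output letter gives
\begin{equation}\label{gain}
\Gamma_{XY}\ge\max\{\tau_X,\tau_Y\}\ge\tau/2.
\end{equation}
Next, if $k_t$ is the kernel of a function $d_t$, then every $V\in\Pi(\mu,\nu)$ satisfies
\begin{equation}\label{scale}
I_V(\bX\wedge\bY)+\E_V\sum_td_t(X_t,Y_t)=\sum_t\Theta(p_t,q_t;d_t)+D(V\|\mu\nu\mathbf k).
\end{equation}
Finally, suppose that $V$ attains $J_\beta(p,q)$. By~\eqref{decomp} with $n=1$, we have $G_\beta(\pi)\le I_\pi(X\wedge Y)+\E_\pi d^V_\beta$ on $\Pi(p,q)$, with equality at $V$. So $V$ also minimizes the right side. With $k$ the kernel of $d^V_\beta$, this means
\begin{equation}\label{fixed}
V=pqk,\qquad J_\beta(p,q)=\Theta(p,q;d^V_\beta).
\end{equation}

\begin{definition}
The \emph{interaction} $\kappa(W)$ of a positive MAC is the supremum of $\osc d^V_\beta$ over all $\beta$, $p$, $q$ and all $V$ attaining $J_\beta(p,q)$. The \emph{trade-off} $\sigma(W)$ is the largest $\sigma\in[0,1]$ such that $R_X+\sigma R_Y\le C_X$ and $\sigma R_X+R_Y\le C_Y$ throughout $\Cav$.
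\end{definition}

Both are single-letter quantities.

\begin{lemma}\label{lem:subadd}
Let $W$ be positive with readout level $\eta$, and suppose that $\kappa=\kappa(W)\le\eta^2/32$. Put $\tau_{XY}=\tau$. Then, for all $n$, $\mu$, $\nu$ and $\beta$,
\[
J_\beta(\mu,\nu)\le\sum_tJ_\beta(p_t,q_t)-\tfrac12\tau_\beta+K\kappa^2\tau.
\]
\end{lemma}

\begin{proof}
Let $V_t=p_tq_tk_t$ attain $J_\beta(p_t,q_t)$, as in~\eqref{fixed}. By~\eqref{kosc}, $|k_t-1|\le2\kappa$. Take $V$ from Lemma~\ref{lem:noisy}. By~\eqref{decomp}, \eqref{scale}, \eqref{fixed} and~\eqref{cost},
\[
J_\beta(\mu,\nu)\le G_\beta(V)\le\sum_tJ_\beta(p_t,q_t)+K\kappa^2\tau-\Gamma_\beta.
\]
For $\beta=XY$, the claim follows from~\eqref{gain}. By symmetry, it remains to bound $\Gamma_X$ from below when $\beta=X$.

Applying $\Phi$ to each letter turns $(\bY,\bZ)$ into a pair distributed as $(\bY,\hat\bX)$. It turns $(V_t)_{Z|Y=y}$ into
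\[
\sum_xp_t(x)k_t(x,y)\hat N(\hat x|x)=:\hat p_t(\hat x)\bigl(1+\phi_t(\hat x,y)\bigr),
\]
where $|\phi_t|\le2\kappa$ and $\phi_t(\hat p_t,y)=\phi_t(\hat x,q_t)=0$. Thus
\[
\Gamma_X\ge\E\log\frac{P_{\hat\bX|\bY}(\hat\bX|\bY)}{\prod_t\hat p_t(\hat X_t)(1+\phi_t(\hat X_t,Y_t))}.
\]
Replacing the numerator by another conditional distribution cannot increase the right side. We use
\[
\prod_t\frac{\hat a_t(\hat x_t)\bigl(1+\phi_t(\hat x_t,y_t)\bigr)}{1+\phi_t(\hat a_t,y_t)},
\]
in which the $t$-th factor sums to one over $\hat x_t$. Together with $\log(1+v)\le v$, this gives
\[
\Gamma_X\ge\tau_X-\sum_t\E\phi_t(\hat a_t,Y_t)
=\tau_X-\sum_t\E\phi_t\bigl(\hat a_t-\hat p_t,\,P_{Y_t|\hat X^{t-1}}-q_t\bigr).
\]
By the Cauchy--Schwarz inequality, \eqref{hatpinsker} and~\eqref{predict}, the last sum is at most $2\kappa\sqrt{2\tau_X}\sqrt{K\tau}\le\tau_X/2+4K\kappa^2\tau$. This proves the lemma.
\end{proof}

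\begin{theorem}\label{thm:single}
Let $W$ be a positive full-rank MAC with readout level $\eta$. There is a constant $K_0$, depending only on $|\X|$, $|\Y|$ and $\eta$, with the following properties.
\begin{enumerate}
\item[(a)] If $K_0\kappa(W)^2\le\alpha\le1$, then each of $R_X+\alpha R_Y$ and $\alpha R_X+R_Y$ has the same maximum over $\Cmax$ as over $\R(W)$.
\item[(b)] If $K_0\kappa(W)^2\le\sigma(W)$, then
\[
\Cmax=\Clist=\R(W).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be the constant of Lemma~\ref{lem:subadd}. Put $K_0=\max\{8K,(32/\eta^2)^2\}$ and $\theta=K\kappa^2$. Under either hypothesis the lemma applies and $8\theta\le1$. By Theorem~\ref{thm:limit}, it suffices to consider a point $(R_X,R_Y)$ of $\frac1n\R(W^n)$.

Average Lemma~\ref{lem:subadd} over the time-sharing variable and divide by $n$. This gives $\bar\tau_X,\bar\tau_Y\ge0$, with sum $\bar\tau=\bar\tau_{XY}$, such that
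\[
R_\beta\le j_\beta-\tfrac12\bar\tau_\beta+\theta\bar\tau,\qquad\beta=X,Y,XY.
\]
Here $(j_X,j_Y,j_{XY})$ is an average of single-letter triples $(J_\beta(p,q))_\beta$. By symmetry, assume $\bar\tau_Y\ge\bar\tau/2$. Then
\[
R_X-\theta\bar\tau\le j_X,\qquad R_Y+\bar\tau/8\le j_Y,\qquad R_X+R_Y+\bar\tau/8\le j_{XY}.
\]
Consequently
\[
(R'_X,R'_Y):=\bigl(|R_X-\theta\bar\tau|^+,\;R_Y+\bar\tau/8\bigr)\in\R(W).
\]
For $8\theta\le\alpha\le1$, both weighted sums are at least as large at $(R'_X,R'_Y)$ as at $(R_X,R_Y)$. This proves (a).

For (b), we may assume $\bar\tau>0$. Mix $(R'_X,R'_Y)$ with $(C_X,0)\in\R(W)$, giving the latter weight $\lambda=\bar\tau/(8R'_Y)\le1$. The second coordinate of the mixture is $R_Y$. Since $C_X-R'_X\ge\sigma R'_Y$ and $\sigma\ge8\theta$, its first coordinate is
\[
R'_X+\lambda(C_X-R'_X)\ge R'_X+\sigma\bar\tau/8\ge R_X.
\]
Hence $(R_X,R_Y)\in\R(W)$.
\end{proof}

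When the interaction is strong, Lemma~\ref{lem:noisy} can still be used with a weak kernel. The resulting outer bound is enough to compare the two error criteria.

\begin{theorem}\label{thm:gap}
Let $|\Z|\ge|\X||\Y|$. For Lebesgue-almost every MAC with these alphabets, $\Cmax=\Cav$ if and only if $\Cav$ is the time-division triangle. Likewise, for almost every such MAC, the two sum capacities are equal if and only if the average-error sum capacity is $\max\{C_X,C_Y\}$.
\end{theorem}

\begin{proof}
The ``if'' parts hold for every MAC. Almost every $W$ is positive and has full rank, and we consider only such channels. Fix $\alpha\in(0,1]$. For given $p,q$, write $Q_y=\sum_xp(x)W_{xy}$ and $Q=\sum_yq(y)Q_y$, and put
\begin{gather*}
d^{pq}(x,y)=(1-\alpha)D(W_{xy}\|Q_y)+\alpha D(W_{xy}\|Q),\\
F(p,q)=\E_{pq}d^{pq},\qquad F_s(p,q)=s^{-1}\Theta(p,q;s\,d^{pq})\quad(0<s\le1).
\end{gather*}
Then $F=(1-\alpha)I(X\wedge Z|Y)+\alpha I(XY\wedge Z)$, so $\max F$ is the maximum of $R_X+\alpha R_Y$ over $\Cav$. The function $F_s$ is continuous, and $F_s\le F$.

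\emph{An outer bound.} Given $\mu,\nu$, let $d_t=d^{p_tq_t}$, and let $k_t$ be the kernel of $s\,d_t$. Since $W$ is positive, \eqref{kosc} gives $|k_t-1|=O(s)$, with a constant depending only on $W$. For small $s$, take $V$ from Lemma~\ref{lem:noisy}. Use~\eqref{decomp} with $V_t=p_tq_t$, and then~\eqref{gain}, \eqref{scale} and~\eqref{cost}:
\begin{align*}
(1-\alpha)G_X(V)+\alpha G_{XY}(V)&\le s^{-1}I_V(\bX\wedge\bY)+\E_V\sum_td_t-\alpha\tau/2\\
&\le\sum_tF_s(p_t,q_t)+O(s)\tau-\alpha\tau/2.
\end{align*}
Fix $s$ so small that the last two terms have a nonpositive sum. By Theorem~\ref{thm:limit}, $R_X+\alpha R_Y\le\max F_s$ on $\Cmax$.

Suppose that $R_X+\alpha R_Y$ has the same maximum over $\Cmax$ and $\Cav$, and that this maximum exceeds $\max\{C_X,\alpha C_Y\}$. Then $F_s(p,q)=F(p,q)=\max F$ for some $p,q$. Neither is a point mass, so their supports $\mathcal A,\mathcal B$ have at least two elements each. Since $F_s=F$, the product $pq$ attains $\Theta$. Hence the kernel is $1$, and $d^{pq}(x,y)=f(x)+g(y)$ on $\mathcal A\times\mathcal B$ for some $f,g$. Up to additive constants, the partial derivatives of $F$ are $d^{pq}(x,q)$ and $d^{pq}(p,y)$. Stationarity makes $f$ and $g$ constant. Thus
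\begin{equation}\label{const}
d^{pq}\text{ is constant on }\mathcal A\times\mathcal B.
\end{equation}

\emph{The exceptional channels.} We show that, for fixed $\alpha,\mathcal A,\mathcal B$, the channels satisfying~\eqref{const} for some $p,q$ with these supports form a null set. The number of free parameters in $(p,q)$ is
\[
m=|\mathcal A|+|\mathcal B|-2<|\mathcal A||\mathcal B|-1\le|\Z|-1.
\]
Write $d^{pq}(x,y)=\langle W_{xy},\ell_{xy}\rangle$, where $\ell_{xy}=\log W_{xy}-\alpha\log Q-(1-\alpha)\log Q_y$. Call $(W,p,q)$ \emph{regular} if $\ell_{xy}$, $\ell_{x'y}$ and $\mathbf 1$ are linearly independent for all $y\in\mathcal B$ and all distinct $x,x'\in\mathcal A$.

At a regular triple, choose $\zeta$ orthogonal to $\mathbf 1$ and $\ell_{x'y}$ but not to $\ell_{xy}$. Move $W_{xy}$ in the direction $\zeta/p(x)$ and $W_{x'y}$ in the direction $-\zeta/p(x')$. This preserves $Q$ and all $Q_y$. To first order, it changes $d^{pq}(x,y)$ and no other entry. So the map $(W,p,q)\mapsto d^{pq}\in\mathbb R^{\mathcal A\times\mathcal B}$ is a submersion at regular triples. The regular solutions of~\eqref{const} form a submanifold of codimension $|\mathcal A||\mathcal B|-1>m$. Its projection to the space of channels is null.

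At a solution that is not regular, some nontrivial combination $c\,\ell_{xy}+c'\ell_{x'y}$ is a constant vector. Since the rows of $W$ are distinct, $c+c'\ne0$, and we may take $c'=1-c$. Then
\[
\alpha\log Q+(1-\alpha)\log Q_y=c\log W_{xy}+(1-c)\log W_{x'y}+\text{const}.
\]
The equality $d^{pq}(x,y)=d^{pq}(x',y)$ now reads
\[
(1-c)D(W_{xy}\|W_{x'y})=c\,D(W_{x'y}\|W_{xy}),
\]
which determines $c$. Hence $Q$ is a smooth function of $p$ and of the rows with second index $y$. Take $y'\in\mathcal B\setminus\{y\}$. The definition of $Q$ then expresses the row $W_{xy'}$ as a smooth function of $(p,q)$ and the other rows. Since $m<|\Z|-1$, these channels also form a null set.

\emph{Conclusion.} Discard these null sets for all rational $\alpha\in(0,1]$, all supports and both orders of the users. The case $\alpha=1$ gives the assertion on sum capacities. Suppose that $\Cav$ is not the triangle and, say, $C_X\le C_Y$. Some point of $\Cav$ satisfies $R_X+\alpha R_Y>\max\{C_X,\alpha C_Y\}$ at $\alpha=C_X/C_Y$, and hence at a nearby rational $\alpha\le1$. For that $\alpha$, the maximum over $\Cmax$ is strictly smaller than the maximum over $\Cav$.
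\end{proof}

We next verify the hypothesis of Theorem~\ref{thm:single} on an open set. Consider the gap between the two largest entries of $(C_X(y))_{y\in\Y}$, and the corresponding gap for $(C_Y(x))_{x\in\X}$. Let $g(W)$ be the smaller of these two gaps.

\begin{theorem}\label{thm:open}
Let $W_0(z_1,z_2|x,y)=W_1(z_1|x)W_2(z_2|y)$, where each of $W_1,W_2$ is positive and has linearly independent rows. For a MAC $W$ with the same alphabets, let $\varepsilon=\max|W-W_0|$. There are $\varepsilon_0,K_1>0$, depending on $W_0$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\varepsilon<\varepsilon_0$, the maximal-error sum capacity is the largest sum rate in $\R(W)$.
\item[(b)] On the open set $\mathcal O=\{W:\varepsilon<\varepsilon_0,\ g(W)>K_1\varepsilon^2\}$, we have $\Cmax=\R(W)$.
\item[(c)] In the space of matrices with zero row sums, every $\Xi$ outside a finite union of hyperplanes satisfies $W_0+s\Xi\in\mathcal O$ for all sufficiently small $s>0$.
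\item[(d)] We have $\Cmax\ne\Cav$ on an open subset of $\mathcal O$ of full measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Channels near $W_0$ are positive, have full rank and share a readout level. We first show that $\kappa(W)=O(\varepsilon)$. All implied constants depend only on $W_0$.

Let $\bar D(P,P')=D(P\|P')+D(P'\|P)$, so that $\bar D(P,P')\ge\|P-P'\|^2$. A positive channel is a mixture of a constant channel, with positive weight, and another channel. By convexity, $W_0$, $W_1$ and $W_2$ therefore contract $\bar D$ by a factor $\vartheta<1$.

Let $V$ attain $J_{XY}(p,q)$, and let $d=d^V_{XY}$. By positivity,
\[
d(x,y)=D\bigl(W_0(\cdot|x,y)\big\|(pq)W_0\bigr)-\Bigl\langle W_0(\cdot|x,y),\log\frac{VW_0}{(pq)W_0}\Bigr\rangle+O(\varepsilon).
\]
The first term on the right is a function of $x$ plus a function of $y$. By~\eqref{fixed}, so is $\log(V/pq)+d$. The signed measure $V-pq$ annihilates such functions, and hence
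\[
\bar D(V,pq)=-\langle V-pq,d\rangle=\bar D\bigl(VW_0,(pq)W_0\bigr)+O(\varepsilon)\|V-pq\|.
\]
It follows that $(1-\vartheta)\|V-pq\|=O(\varepsilon)$. The expression for $d$ now gives $\osc d=O(\varepsilon)$.

Next let $V$ attain $J_X(p,q)$, and put $d=d^V_X$ and $v_y=V_{X|Y=y}$. Then $d(x,y)=D(W_1(\cdot|x)\|v_yW_1)+O(\varepsilon)$. By~\eqref{fixed}, for $y,y'\in\supp q$, the function $\log(v_y/v_{y'})$ on $\supp p$ differs from $d(\cdot,y')-d(\cdot,y)$ by a constant. Integrating against $v_y-v_{y'}$ gives
\[
\bar D(v_y,v_{y'})=\bar D(v_yW_1,v_{y'}W_1)+O(\varepsilon)\|v_y-v_{y'}\|.
\]
So $\|v_y-v_{y'}\|=O(\varepsilon)$, and again $\osc d=O(\varepsilon)$. The case $\beta=Y$ is symmetric. Thus $\kappa(W)=O(\varepsilon)$, and (a) follows from Theorem~\ref{thm:single}(a) with $\alpha=1$.

For (b), let $y^*$ maximize $C_X(y)$, and let $D_0$ bound the divergence between any two rows of any channel near $W_0$. For $X-U-Y$ with $\omega=\Pr\{Y\ne y^*\}$,
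\[
I(X\wedge Z|YU)\le C_X-g(W)\omega,\qquad I(Y\wedge Z|XU)\le\E D(W_{XY}\|W_{Xy^*})\le D_0\omega.
\]
Together with the symmetric bounds, this gives $\sigma(W)\ge\min\{1,g(W)/D_0\}$. Theorem~\ref{thm:single}(b) therefore applies on $\mathcal O$ if $K_1$ is large and $\varepsilon_0$ is small.

For (c), the rows of $W_1$ are independent, so it has a unique capacity-achieving input $p^*$. By the envelope theorem, the derivative of $C_X(y)$ at $W_0$ in the direction $\Xi$ is
\[
\sum_{x,z_1,z_2}p^*(x)\,\Xi(z_1,z_2|x,y)\log\frac{W_1(z_1|x)}{(p^*W_1)(z_1)}.
\]
These linear forms are nonzero, since $W_1$ has positive capacity. For different $y$ they involve disjoint sets of rows of $\Xi$, so they are pairwise distinct. The same holds for the derivatives of $C_Y(x)$. Outside finitely many hyperplanes, $g(W_0+s\Xi)$ is therefore at least a positive multiple of $s$ for small $s$, whereas $\varepsilon^2$ is of order $s^2$.

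For (d), the average-error region of $W_0$ is a nondegenerate rectangle. So $\Cav$ is not the time-division triangle if $\varepsilon_0$ is small. By Theorem~\ref{thm:gap}, $\R(W)\ne\Cav$ almost everywhere in $\mathcal O$. Both regions depend continuously on $W$, so the set where they differ is open.
\end{proof}

For the sum capacity there is a criterion with explicit constants. It involves only one input distribution and allows zeros in $W$.

\begin{theorem}\label{thm:sum}
Let $V^*=pqk$ be a positive distribution on $\X\times\Y$ with marginals $p,q$ and output distribution $Q=V^*W$. Suppose that, for some $C_*$ and some $a\in(0,1]$,
\begin{enumerate}
\item[(i)] $\log k(x,y)+D(W_{xy}\|Q)=C_*$ for all $x,y$;
\item[(ii)] $D(PW\|Q)\ge aD(P\|V^*)$ for every distribution $P$ on $\X\times\Y$;
\item[(iii)] $|k-1|\le a/4$.
\end{enumerate}
Then $R_X+R_Y\le C_*=J_{XY}(p,q)$ throughout $\Cmax$. If also $J_X(p,q)+J_Y(p,q)\ge C_*$, then $C_*$ is the maximal-error sum capacity.
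\end{theorem}

\begin{proof}
Take all $k_t$ equal to $k$. By (i), every $V\in\Pi(\mu,\nu)$ satisfies
\begin{equation}\label{sumid}
G_{XY}(V)=nC_*+D(V\|\mu\nu\mathbf k)-D(VW^n\|Q^n).
\end{equation}
For $n=1$ and $(\mu,\nu)=(p,q)$, data processing gives $J_{XY}(p,q)=C_*$.

For general $\mu,\nu$, let $S\subset\{1,\dots,n\}$ contain each coordinate independently with probability $a$. Write $\mu_S,\nu_S,V_S$ for marginals on $S$. The function $k'=1+(k-1)/a$ is a kernel for $(p,q)$ with $|k'-1|\le1/4$, and $\mathbf k=\E_S\prod_{t\in S}k'(x_t,y_t)$. Let $\pi^S$ be the coupling of $\mu_S$ and $\nu_S$ given by Lemma~\ref{lem:seq} for this kernel. Define $V\in\Pi(\mu,\nu)$ by
\[
V(\bx,\by)=\mu(\bx)\nu(\by)\,\E_S\frac{\pi^S(\bx_S,\by_S)}{\mu_S(\bx_S)\nu_S(\by_S)}.
\]
The log-sum inequality, the first bound of Lemma~\ref{lem:seq} and data processing give
\[
D(V\|\mu\nu\mathbf k)\le\tfrac12\E_S\bigl[D(\mu_S\|p^{|S|})+D(\nu_S\|q^{|S|})\bigr]\le\E_SD\bigl(V_S\big\|(V^*)^{|S|}\bigr).
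\]
The last expression is the divergence between the outputs, for inputs $V$ and $(V^*)^n$, of a channel that erases each input pair with probability $1-a$.

Replace this erasure channel by $W$ one coordinate at a time, as in the comparison of less noisy channels~\cite{KM}. Under $(V^*)^n$ the outputs are independent. By the chain rule, each replacement changes the divergence by $\E[D(PW\|Q)-aD(P\|V^*)]$, where $P$ is the posterior under $V$ of that input pair given the other outputs. By (ii), the change is nonnegative. Hence $D(V\|\mu\nu\mathbf k)\le D(VW^n\|Q^n)$, and~\eqref{sumid} gives $J_{XY}(\mu,\nu)\le nC_*$. The converse follows from Theorem~\ref{thm:limit}.

Since $V^*$ is positive, (ii) forces $W$ to have full rank, so $\R(W)\subset\Cmax$. If $J_X+J_Y\ge C_*$, then $\R(W)$ contains a point with sum rate $C_*$.
\end{proof}

\begin{example}
Let the inputs be binary. The output is the pair $(x,y)$ or an erasure. The erasure probability $e_{xy}$ is $e$ if $x=y$ and $e/2$ otherwise, where $0<e\le3/8$. We claim that the maximal-error sum capacity is
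\[
2-e\log_2(1+\sqrt3)\approx2-1.4500\,e\quad\text{bits}.
\]
For comparison, independent uniform inputs achieve $2-\frac34(\log_23+\frac13)e\approx2-1.4387\,e$ bits under the average error criterion.

Put $\omega=1/(1+\sqrt3)$, so that $2\omega+2\omega^2=1$. Let $w(x,y)=\omega$ if $x=y$ and $w(x,y)=\omega^2$ otherwise. Let $V^*$ be proportional to $w(x,y)/e_{xy}$. Its marginals are uniform, and the posterior of the inputs given an erasure is $w$. The left side of (i) equals
\[
\log4+e_{xy}\log w(x,y)=\log4-e\log(1+\sqrt3).
\]
The channel can be degraded to one that erases every pair with probability $e$, so (ii) holds with $a=1-e\ge5/8$. Also $|k-1|=2/\sqrt3-1<5/32$, which gives (iii).

Finally, the channel and every coupling of two uniform bits are symmetric in the users. Thus $2H(X|YZ)=H(X|YZ)+H(Y|XZ)\le H(XY|Z)$, that is, $2G_X=2G_Y\ge G_{XY}$. So $J_X+J_Y\ge C_*$, and Theorem~\ref{thm:sum} proves the claim.
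\end{example}

\begin{example}\label{ex:switch}
The equality $\Cmax=\R(W)$ fails for some positive full-rank channels. We work in bits, with binary entropy function $h$. Let $W_*$ have binary inputs, and let it output $X$ or $Y$ according to a hidden fair coin. Put $m=\Pr\{Z=1\}$ and $r=\Pr\{X\ne Y\}$, so that $I(XY\wedge Z)=h(m)-r$.

Independent inputs have $r\ge2m(1-m)$, with equality only if $p=q$. Since $h(m)\le1-\frac2{\ln2}(m-\frac12)^2$, they give $I(XY\wedge Z)<1/2$ unless both are uniform. For uniform marginals, $G_{XY}=2-h(r)-r$, which is below $1/2$ when $r$ is slightly above $1/2$. By continuity, $\max J_{XY}<1/2$.

Now use two letters, with inputs $(A,A)$ and $(B,1-B)$ for uniform bits $A$ and $B$. Whatever the inputs, $Z_1=Z_2$ with probability $1/2$. In that case $Z_1=A$, and otherwise $Z_1=B$. Every coupling therefore has $H(AB|Z_1Z_2)\le1$, $H(A|BZ_1Z_2)\le1/2$ and $H(B|AZ_1Z_2)\le1/2$. So $(\frac14,\frac14)\in\frac12\R(W_*^2)$.

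Add two unused output letters and perturb $W_*$ slightly to a positive full-rank channel $W$. By continuity and Theorem~\ref{thm:limit}, its maximal-error sum capacity exceeds every sum rate in $\R(W)$. Yavas and Tan~\cite{YT} use dependence within pairs of letters, on rank-deficient channels of this kind, to improve the second-order term for the average error. Under the maximal error criterion, such dependence changes the first-order rates.
\end{example}

\end{document}
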